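# Exact asymptotic loss and the locking of knot numbers for equally spaced splines in varying-coefficient models

Claude

*Autonomous unpublished manuscript*

## Summary

The curves of a varying-coefficient model are often fitted by least squares splines with equally spaced knots, each curve having its own number of knots. We find the smallest asymptotic average squared error that any choice of these numbers can achieve, and show that crossvalidation achieves it. We assume splines of order $r$, curves whose $r$th derivatives are continuous and not identically zero, boundedly many measurements per subject, and errors with constant variance and finite moments. The leading constant can depend on exact integer relations between the numbers of knots. In a family of examples with two curves, one extra knot multiplies the limiting loss by an arbitrarily large factor. For two curves and a covariate with small mean, and under a sign condition, we determine up to constants when every efficient selector must obey such a relation. As the amplitude of one curve ranges over a compact interval, this happens always for piecewise constant fits, almost always but not always for linear splines, and on a dense set of small measure for splines of higher order.

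*Some key words*: Crossvalidation; Diophantine approximation; Knot selection; Longitudinal data; Lower bound; Polynomial spline; Varying-coefficient model.

## 1. Introduction

Suppose that $n$ independent subjects are followed over the time interval $[0,1]$, and that the $i$th is measured at times $t_{i1},\ldots,t_{in_i}$. The varying-coefficient model relates the responses to covariate processes $X_i=(X_i^{(0)},\ldots,X_i^{(k)})^{\mathrm T}$, with $X_i^{(0)}\equiv1$, through

$$Y_{ij}=X_i^{\mathrm T}(t_{ij})\beta(t_{ij})+\varepsilon_{ij},\tag{1·1}$$

where $\beta=(\beta_0,\ldots,\beta_k)^{\mathrm T}$ is a vector of smooth curves. Huang et al. (2002) proposed expanding each curve in a basis of its own size, fitting by least squares, and choosing the sizes by the leave-one-subject-out crossvalidation of Rice & Silverman (1991). They implemented the method with equally spaced knots, obtained upper bounds on its rate of convergence, and argued informally that crossvalidation nearly minimises the average squared error. We ask how small that error can be made by choosing the numbers of knots, and which numbers achieve the minimum.

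For a single curve the answer is classical. With splines of order $r$ on $J$ equal intervals, the squared bias is asymptotically a constant times $J^{-2r}$ and the variance a constant times $J/n$ (Barrow & Smith, 1978; Agarwal & Studden, 1980; Zhou et al., 1998). Only the limit of $J/n^{1/(2r+1)}$ matters. For model (1·1), Huang et al. (2004) proved asymptotic normality and bounded the bias. Xu & Huang (2012) showed that the crossvalidation score is asymptotically equivalent to the loss, in the tradition of Li (1987). These results do not evaluate the loss when the curves have different knot sequences, and we know of no earlier result that does.

All the splines in (1·1) share one time axis, and the approximation error of each oscillates at the frequency of its knots. Unless the covariates are orthogonal, these oscillations interfere with one another and with the other spline spaces. Under Assumptions 1–4 below, we show that the interference enters the leading term of the loss. Two sequences of knot numbers that differ by a single knot can then have very different limiting losses. An efficient selector may be forced to satisfy an equation such as $K_1=K_0$ exactly, with probability tending to one. We call this locking, by analogy with the locking of competing periods in physics (Bak, 1982).

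The estimator is described in § 2, and § 3 gives its exact asymptotic loss for any fixed number of curves. Section 4 concerns two curves. It contains an example in which ignoring the arithmetic costs an arbitrarily large factor and, for a covariate with small mean and under a sign condition, a Diophantine criterion for locking. Proofs are in the Appendix.

## 2. Estimation method

### 2·1. *Spline approximation and least squares*

Fix $r\geqslant1$. Let $\mathbb S_J$ be the space of splines on $[0,1]$ of order $r$, that is of degree $r-1$, with simple knots at $1/J,\ldots,(J-1)/J$. For $K=(K_0,\ldots,K_k)^{\mathrm T}$ put $\mathbb G_K=\mathbb S_{K_0}\times\cdots\times\mathbb S_{K_k}$. Thus the knot number $K_l$ counts knot intervals, and $\mathbb G_K$ has dimension $M_K=\sum_l(K_l+r-1)$. The estimator $\hat\beta_K$ is any minimiser over $g\in\mathbb G_K$ of

$$\sum_{i=1}^n\sum_{j=1}^{n_i}w_i\{Y_{ij}-X_i^{\mathrm T}(t_{ij})g(t_{ij})\}^2,$$

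where $w_i\geqslant0$ and $\sum_in_iw_i=1$. Its loss is

$$\mathrm{ASE}(K)=\sum_{i=1}^n\sum_{j=1}^{n_i}w_i[X_i^{\mathrm T}(t_{ij})\{\hat\beta_K(t_{ij})-\beta(t_{ij})\}]^2 .$$

### 2·2. *Selecting the knot numbers*

A selector is any random element $\hat K$ of $\mathcal K=\{1,\ldots,\lfloor n^{1/2}\rfloor\}^{k+1}$; it may even depend on $\beta$. All minima over $K$ are taken within $\mathcal K$. We call $\hat K$ efficient if $\mathrm{ASE}(\hat K)/\min_K\mathrm{ASE}(K)\to1$ in probability. The crossvalidated selector $K_{\mathrm{cv}}$ minimises

$$\mathrm{CV}(K)=\sum_{i=1}^n\sum_{j=1}^{n_i}w_i\{Y_{ij}-X_i^{\mathrm T}(t_{ij})\hat\beta_K^{(-i)}(t_{ij})\}^2,$$

where $\hat\beta_K^{(-i)}$ is computed without subject $i$.

## 3. Statistical properties

### 3·1. *Assumptions and knot patterns*

The curves and the distributions below are fixed as $n\to\infty$.

*Assumption* 1. The $t_{ij}$ have a common continuous positive density $f$ on $[0,1]$. The $n_i\geqslant1$ and the $w_i$ are nonrandom, and both $n_i$ and $nw_i$ are uniformly bounded.

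*Assumption* 2. The $X_i$ are copies of a bounded, jointly measurable process $X$. The matrix $\Sigma(t)=E\{X(t)X^{\mathrm T}(t)\}$ is continuous and positive definite on $[0,1]$.

*Assumption* 3. We have $\varepsilon_{ij}=\eta_i(t_{ij})+\zeta_{ij}$, where the $\eta_i$ are copies of a centred, jointly measurable process $\eta$ and the $\zeta_{ij}$ are copies of a centred variable $\zeta$. All the $t_{ij}$, $X_i$, $\eta_i$ and $\zeta_{ij}$ are independent. Each moment of $\eta(t)$ and of $\zeta$ is bounded uniformly in $t$, and $\operatorname{var}\{\eta(t)\}+\operatorname{var}(\zeta)=\sigma^2>0$ for all $t$.

*Assumption* 4. Each $\beta_l$ has a continuous $r$th derivative that is not identically zero.

The correlation function of $\eta$ is arbitrary. With $N=\sum_in_i$, both $w_i=1/N$ and $w_i=1/(nn_i)$ are allowed. Put

$$\nu=\Big(\sum_{i=1}^nn_iw_i^2\Big)^{-1},\qquad\kappa=\nu^{1/(2r+1)}.$$

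Then $\nu$ is of exact order $n$, and $\nu=N$ when $w_i=1/N$.

We say that a sequence $K=K(n)$ has the *pattern* $\mathcal P=(x,\Lambda,h)$ if $K/\kappa\to x\in(0,\infty)^{k+1}$ and, for each $m\in\mathbb Z^{k+1}$,

$$m^{\mathrm T}K=h(m)\ \text{ eventually}\quad(m\in\Lambda),\qquad|m^{\mathrm T}K|\to\infty\quad(m\notin\Lambda).$$

The set $\Lambda$ is a subgroup of $\mathbb Z^{k+1}$ orthogonal to $x$. Together with $h$, it records the exact linear relations between the knot numbers. By a diagonal argument, any sequence for which $K/\kappa$ stays in a compact subset of $(0,\infty)^{k+1}$ has a subsequence with a pattern. The term pattern will mean any triple arising in this way.

### 3·2. *The limiting squared bias*

Write $\mathrm e(z)=\exp(2\pi\mathrm iz)$. Let $c_0=0$ and $c_j=-(2\pi\mathrm ij)^{-r}$ for $j\neq0$, and define

$$b(z)=\sum_jc_j\mathrm e(jz),\qquad\Gamma(z)=\sum_{j\neq0}(2\pi j)^{-2r}\mathrm e(jz).$$

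Thus $r!\,b$ is the periodic Bernoulli polynomial of degree $r$, and $\Gamma$ is the autocovariance of $b$. Let $B$ be the cardinal $B$-spline of order $r$ on $[0,r]$. Its Fourier transform and the normalised version of that transform are

$$\hat B(z)=\Big\{\frac{1-\mathrm e(-z)}{2\pi\mathrm iz}\Big\}^r,\qquad\phi(z)=\frac{\hat B(z)}{\{\sum_j|\hat B(z+j)|^2\}^{1/2}}.$$

Put $W(t)=f(t)\Sigma(t)$ and factorise it as $W=S(I-T)S$, where $S(t)$ is continuous, positive and diagonal, and $\tau=\max_t\|T(t)\|<1$. A large multiple of the identity will always serve as $S$. If $k=1$, or if $W$ is diagonal, we can take $S_{ll}=W_{ll}^{1/2}$. Let $\gamma_l=S_{ll}\beta_l^{(r)}$.

For a word $\ell=(l_0,\ldots,l_{p+1})$ with letters in $\{0,\ldots,k\}$, put

$$\omega_\ell(t)=\gamma_{l_0}(t)T_{l_0l_1}(t)\cdots T_{l_pl_{p+1}}(t)\gamma_{l_{p+1}}(t).$$

For $m\in\mathbb Z^{k+1}$ with $m^{\mathrm T}x=0$, put

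$$A_\ell(m,x)=\sum c_{j_0}c_{j_{p+1}}\prod_{\alpha=1}^p\overline{\phi(\xi_{\alpha-1}/x_{l_\alpha})}\,\phi(\xi_\alpha/x_{l_\alpha}),\qquad\xi_\alpha=j_0x_{l_0}+\cdots+j_\alpha x_{l_\alpha}.\tag{3·1}$$

The sum is over integers $j_0,\ldots,j_{p+1}$ such that $\sum_\alpha j_\alpha1_{l_\alpha}=m$, where $1_l$ is the $l$th coordinate vector. Finally, define $H_0(x)=\Gamma(0)\sum_lx_l^{-2r}\int_0^1\gamma_l^2$ and

$$H(\mathcal P)=H_0(x)-\sum_{p=0}^\infty\ \sum_{\ell=(l_0,\ldots,l_{p+1})}\ \sum_{m\in\Lambda}\frac{A_\ell(m,x)}{(x_{l_0}x_{l_{p+1}})^r}\int_0^1\omega_\ell(t)\,\mathrm e\{h(m)t\}\,dt.\tag{3·2}$$

Lemma A2 shows that the inner sums converge absolutely and that the $p$th term has modulus at most $\tau^{p+1}H_0(x)$.

### 3·3. *Large-sample loss*

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and let* $L(\mathcal P)=H(\mathcal P)+\sigma^2\sum_lx_l$.

(a) *If a nonrandom sequence $K$ has the pattern $\mathcal P$, then $\kappa^{2r}\mathrm{ASE}(K)\to L(\mathcal P)$ in probability.*

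(b) *The function $L$ attains a minimum $L^*>0$ over all patterns and, in probability,*

$$\kappa^{2r}\min_K\mathrm{ASE}(K)\to L^*,\qquad\kappa^{2r}\mathrm{ASE}(K_{\mathrm{cv}})\to L^*.$$

(c) *If $x_0=\cdots=x_k$, then*

$$H(\mathcal P)=x_0^{-2r}\sum_{l,l'}\int_0^1W_{ll'}(t)\beta_l^{(r)}(t)\beta_{l'}^{(r)}(t)\,\Gamma(h_{ll'}t)\,dt,\tag{3·3}$$

*where the sum is over the ordered pairs for which $K_l-K_{l'}$ is eventually equal to a constant $h_{ll'}$.*

Part (b) is a lower bound for every selector, with the exact constant, and crossvalidation attains it.

*Remark* 1. If $\Sigma(t)$ is diagonal we may take $T=0$. Then $H=H_0$ is the sum of the classical one-curve expressions, and $\Lambda$ plays no role. The effects studied next are therefore due entirely to nonorthogonality. An uncentred covariate is enough to produce them, since it is not orthogonal to the intercept.

## 4. Locking of the knot numbers

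### 4·1. *An example with a large effect*

From now on $k=1$. We call the model *locked* if there are a constant $c>1$ and a finite union $\mathcal L$ of lines $a_1K_1-a_0K_0=h$, with integers $a_0,a_1>0$ and $h$, none depending on $n$, such that

$$\operatorname{pr}\Big\{\min_{K\notin\mathcal L}\mathrm{ASE}(K)\geqslant c\min_K\mathrm{ASE}(K)\Big\}\to1.\tag{4·1}$$

In a locked model every efficient selector, including $K_{\mathrm{cv}}$, lies in $\mathcal L$ with probability tending to one.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $f\equiv1$. Let $X^{(1)}$ be time-invariant, with values $\pm1$ and mean $\rho\in(0,1)$, and let $\beta_0(t)=-\beta_1(t)=t^r/r!$.*

(a) *The model is locked on the single line $K_0=K_1$.*

(b) *If $K^+$ is obtained by adding one to either component of $K_{\mathrm{cv}}$, then, in probability,*

$$\frac{\mathrm{ASE}(K^+)}{\mathrm{ASE}(K_{\mathrm{cv}})}\to\frac{2r+(1-\rho)^{-1}}{2r+1}.$$

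(c) *There is a constant $c(r)>0$, depending only on $r$, such that every selector with $\gcd(\hat K_0,\hat K_1)=o_p(\kappa)$ satisfies, with probability tending to one,*

$$\mathrm{ASE}(\hat K)\geqslant c(r)(1-\rho)^{-1/(4r+2)}\,\mathrm{ASE}(K_{\mathrm{cv}}).$$

For cubic splines and $\rho=0{\cdot}9$, one extra knot doubles the limiting loss, although the number of knots tends to infinity. Part (c) shows that, as $\rho\to1$, no retuning of the magnitudes of $K_0$ and $K_1$ can make up for the lack of a large common divisor. Among pairs of order $\kappa$, only a vanishing proportion have a common divisor exceeding $\kappa^{1/2}$.

*Remark* 2. Part (a) does not rely on the exact symmetry of the example. By (A·2) and the standard bound for spline approximation, perturbing $W$ and $\beta^{(r)}$ by $\delta$ in supremum norm multiplies the function $R(K)$ of the Appendix by $1+O(\delta)$, uniformly in $K$. Hence (4·1) persists for small $\delta$.

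### 4·2. *A covariate with small mean*

Locking is not confined to equal knot numbers. Fix $f$, a continuous positive function $\Sigma_{11}$, a continuous function $\mu$ and curves $\beta_0,\beta_1$ satisfying Assumption 4. Consider the models with

$$E\{X^{(1)}(t)\}=\rho\mu(t),\qquad E\{X^{(1)}(t)^2\}=\Sigma_{11}(t),\qquad\beta=(\beta_0,\lambda\beta_1)^{\mathrm T},\tag{4·2}$$

where $\rho>0$ and the amplitude $\lambda$ ranges over a compact interval $\mathcal I\subset(0,\infty)$ of positive length. We impose the sign condition

$$\chi(h)=\int_0^1f(t)\mu(t)\beta_0^{(r)}(t)\beta_1^{(r)}(t)\Gamma(ht)\,dt<0\quad\text{for some integer }h.\tag{4·3}$$

Unless $\chi$ vanishes at every integer, this holds for at least one of $\beta_1$ and $-\beta_1$.

**Theorem 3.** *Suppose that Assumptions 1–4, (4·2) and (4·3) hold. There are positive constants $\rho_0$, $C_1$ and $C_2$ and, for $0<\rho\leqslant\rho_0$, increasing functions $\theta_\rho:\mathcal I\to(0,1)$, bi-Lipschitz uniformly in $\rho$, with the following properties.*

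(a) *If $|\theta_\rho(\lambda)-a/q|<C_1\rho^{1/2}q^{-r}$ for some integers $a$ and $q\geqslant1$, then the model is locked.*

(b) *If $|\theta_\rho(\lambda)-a/q|\geqslant C_2\rho^{1/2}q^{-r}$ for all integers $a$ and $q\geqslant1$, then the model is not locked. For every efficient selector, $\hat K_1/(\hat K_0+\hat K_1)$ converges in probability to the irrational number $\theta_\rho(\lambda)$.*

The order of the spline thus acts as an exponent of rational approximation. The critical value of that exponent is two, which gives three regimes.

**Theorem 4.** *Under the conditions of Theorem 3, and for all sufficiently small $\rho$, the set of $\lambda\in\mathcal I$ for which the model is locked has the following form.*

(a) *If $r=1$, it is the whole of $\mathcal I$.*

(b) *If $r=2$, its complement is uncountable and has Lebesgue measure zero.*

(c) *If $r\geqslant3$, it contains an open dense subset of $\mathcal I$, and its measure lies between two positive multiples of $\rho^{1/2}$.*

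*Remark* 3. A rule that rounds multiples of $\kappa$ need not have a limiting loss at all. Take $w_i=1/N$, $K_0=\lfloor\kappa\rfloor$ and $K_1=\lfloor2\kappa\rfloor$. Then $K_1-2K_0$ takes each of the values 0 and 1 infinitely often. If $\chi(0)\neq\chi(1)$ and $\rho$ is small, (A·10) shows that the two subsequences have different limits.

*Remark* 4. Theorem 1 allows any degree of nonorthogonality, but Theorems 3 and 4 are proved only for small $\rho$. We do not know whether the three regimes persist for large $\rho$. Unbounded $n_i$ and unequally spaced knots are not covered.

## Appendix

### *Proofs*

Below, $c$ and $C$ are positive constants that may change from line to line. Unsubscripted norms and inner products of functions are those of $L_2[0,1]$. Put $\langle g,g'\rangle_W=\int g^{\mathrm T}Wg'$ and

$$D(K)=\min_{g\in\mathbb G_K}\|\beta-g\|_W^2,\qquad R(K)=D(K)+\sigma^2M_K/\nu.$$

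*Proof of Theorem* 1. We use four lemmas. The first collects known properties of the orthogonal projection $\Pi_J$ onto $\mathbb S_J$, with short proofs. Part (a) is the discrete commutator property (Bertoluzza, 1999). Part (b) is the Fourier description of cardinal splines (Schoenberg, 1973; see also Schwarz & Krivobokova, 2016). Part (c) is essentially due to Barrow & Smith (1978).

**Lemma A1.** *The following hold as $J\to\infty$.*

(a) *For continuous real $v$, acting by multiplication, $\|v\Pi_J-\Pi_Jv\|\to0$. If $v>0$, the projection onto $v\mathbb S_J$ differs from $\Pi_J$ by $o(1)$ in operator norm.*

(b) *We have $\|\Pi_Jb(J\,\cdot)\|\to0$ and, uniformly in real $\xi$,*

$$\Big\|\Pi_J\mathrm e(\xi J\,\cdot)-\overline{\phi(\xi)}\sum_j\phi(\xi+j)\,\mathrm e\{(\xi+j)J\,\cdot\}\Big\|\to0.$$

(c) *If $g$ has a continuous $r$th derivative, there are $s_J\in\mathbb S_J$ such that $g-s_J=J^{-r}\{g^{(r)}b(J\,\cdot)+o(1)\}$ uniformly on $[0,1]$.*

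*Proof.* The functions $B_i(t)=B(Jt-i)$, for $-r<i<J$, span $\mathbb S_J$. Those that do not vanish on a given knot interval are linearly independent there, so

$$cJ^{-1}\sum_i|y_i|^2\leqslant\Big\|\sum_iy_iB_i\Big\|^2\leqslant CJ^{-1}\sum_i|y_i|^2.\tag{A·1}$$

Choose $t_i\in[0,1]$ in the support of $B_i$, and compare $v\sum y_iB_i$ with $\sum v(t_i)y_iB_i$. Uniform continuity and (A·1) give $\|(I-\Pi_J)v\Pi_J\|\to0$. This bound and its adjoint prove the first claim in (a). It also shows that every unit vector of $v\mathbb S_J$ is within $o(1)$ of $\mathbb S_J$. The two spaces have the same dimension, so the second claim follows.

Suppose that a bounded function $z$ on the line is orthogonal to all integer translates of $B$. Then $z(J\,\cdot)$ is orthogonal to all the $B_i$, except for at most $2r$ at the boundary, and (A·1) gives $\|\Pi_Jz(J\,\cdot)\|\leqslant CJ^{-1/2}\|z\|_\infty$. This applies to $z=b$, because $b$ is periodic with mean zero and the translates of $B$ sum to one.

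By Poisson summation, $\sum_i\mathrm e(\xi i)B(s-i)=\sum_j\hat B(\xi+j)\mathrm e\{(\xi+j)s\}$, locally in $L_2$. Also $\sum_j|\hat B(\xi+j)|^2$ is a strictly positive trigonometric polynomial. Hence

$$v_\xi(s)=\overline{\phi(\xi)}\sum_j\phi(\xi+j)\mathrm e\{(\xi+j)s\}$$

is a spline with integer knots, bounded uniformly in $\xi$. Both $v_\xi(s)$ and $\mathrm e(\xi s)$ integrate against $B(s-i)$ to $\mathrm e(\xi i)\overline{\hat B(\xi)}$. Taking $z=\mathrm e(\xi\,\cdot)-v_\xi$ proves (b).

For (c), define a projector $Q_J$ onto $\mathbb S_J$ by reading the coefficient of $B_i$ from the least squares polynomial fit of degree $r-1$ on one knot interval in its support. This projector is local and uniformly bounded in supremum norm. The function $t^r/r!-J^{-r}b(Jt)$ belongs to $\mathbb S_J$. By Taylor's theorem, on any $2r+1$ consecutive knot intervals, $\tilde g=g-J^{-r}g^{(r)}b(J\,\cdot)$ is therefore within $o(J^{-r})$ of an element of $\mathbb S_J$, uniformly in the position of the intervals. Take $s_J=Q_J\tilde g$. □

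The next lemma separates slow amplitudes from fast oscillations, as is done in two-scale homogenisation (Allaire, 1992).

**Lemma A2.** *For all $K$,*

$$c\sum_lK_l^{-2r}\leqslant D(K)\leqslant C\sum_lK_l^{-2r}.\tag{A·2}$$

*Along any sequence or subsequence with pattern $\mathcal P$, we have $\kappa^{2r}D(K)\to H(\mathcal P)$. The $p$th term of (3·2) is an absolutely convergent sum and has modulus at most $\tau^{p+1}H_0(x)$.*

*Proof.* By Lemma A1, $J^{2r}\|(I-\Pi_J)\beta_l\|^2\to\Gamma(0)\|\beta_l^{(r)}\|^2>0$. By Assumption 4, $\beta_l$ belongs to no $\mathbb S_J$. Since the eigenvalues of $W$ are bounded away from zero and infinity, (A·2) follows.

Let $\Pi$ be the orthogonal projection onto $S\mathbb G_K$, and let $u=(I-\Pi)S\beta$. Minimising $\langle u-g,(I-T)(u-g)\rangle$ over the range of $\Pi$ gives

$$\begin{aligned}D(K)&=\langle u,(I-T)u\rangle-\langle\Pi Tu,(I-\Pi T\Pi)^{-1}\Pi Tu\rangle\\&=\|u\|^2-\sum_{p=0}^\infty\langle u,T(\Pi T)^pu\rangle.\end{aligned}\tag{A·3}$$

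Lemma A1 gives $\kappa^ru_l=x_l^{-r}\gamma_lb(K_l\,\cdot)+o(1)$ in $L_2$, so $\kappa^{2r}\|u\|^2\to H_0(x)$. The $p$th term of (A·3) has modulus at most $\tau^{p+1}\|u\|^2$. We may therefore take limits term by term, and the limits inherit the stated bound.

Expand the $p$th term in coordinates. By Lemma A1(a), we may replace $\Pi$ by $\operatorname{diag}(\Pi_{K_0},\ldots,\Pi_{K_k})$ and move all continuous multipliers past the projections, at a cost of $o(\kappa^{-2r})$. After multiplication by $\kappa^{2r}$, the word $\ell$ contributes

$$(x_{l_0}x_{l_{p+1}})^{-r}\int_0^1\omega_\ell(t)\,b(K_{l_{p+1}}t)\,\{\Pi_{K_{l_p}}\cdots\Pi_{K_{l_1}}b(K_{l_0}\,\cdot)\}(t)\,dt+o(1).\tag{A·4}$$

Expand $b(K_{l_0}\,\cdot)$ in its Fourier series and apply the projections in turn. For fixed $m$, Lemma A1(b) with $\xi=m^{\mathrm T}K/K_l$ shows that $\Pi_{K_l}$ maps $\mathrm e(m^{\mathrm T}Kt)$ to

$$\overline{\phi(\xi)}\sum_j\phi(\xi+j)\,\mathrm e\{(m+j1_l)^{\mathrm T}Kt\}+o(1),$$

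and here $\xi\to m^{\mathrm T}x/x_l$. Finally expand $b(K_{l_{p+1}}\,\cdot)$.

Each of these series has orthogonal terms with coefficients $O(|j|^{-r})$, uniformly in $n$. They can therefore be truncated successively with arbitrarily small $L_2$ error, uniformly in $n$. In the resulting finite sum, $\int\omega_\ell(t)\mathrm e(m^{\mathrm T}Kt)\,dt$ eventually equals $\int\omega_\ell(t)\mathrm e\{h(m)t\}\,dt$ if $m\in\Lambda$. Otherwise it tends to zero, by the Riemann–Lebesgue lemma. Thus (A·4) converges to the contribution of $\ell$ to (3·2), written as an iterated sum over $j_0,\ldots,j_{p+1}$.

It remains to check absolute convergence. If $m^{\mathrm T}x=0$, then $\xi_p+j_{p+1}x_{l_{p+1}}=0$, so $j_{p+1}$ is determined by the earlier indices. Since $|\phi(z)|\leqslant C(1+|z|)^{-r}$, the summand of (3·1) has modulus at most

$$C^{p+1}\prod_{\alpha=0}^p(1+|\xi_\alpha|)^{-2r}.\tag{A·5}$$

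This is summable over $j_p,\ldots,j_0$ in turn, because $\sup_y\sum_j(1+|y+jx_l|)^{-2r}<\infty$. □

Results of the next type are familiar (Li, 1987; Xu & Huang, 2012). We give a proof because we need uniformity in $K$ under a random design.

**Lemma A3.** *Uniformly in $K\in\mathcal K$,*

$$\mathrm{ASE}(K)=R(K)\{1+o_p(1)\},\qquad\mathrm{CV}(K)-\sum_{i,j}w_i\varepsilon_{ij}^2=R(K)\{1+o_p(1)\}.$$

*Proof.* Write $V\prec y$ if, for all $\epsilon,s>0$, we have $\operatorname{pr}(|V|>n^\epsilon y)\leqslant n^{-s}$ for large $n$, uniformly in $K$. Such bounds hold simultaneously over $\mathcal K$. Abbreviate $R=R(K)$ and $M=M_K$, and put $\delta=(M/n)^{1/2}\leqslant Cn^{-1/4}$. By (A·2), $nR\geqslant c\kappa$.

Let $\psi_1,\ldots,\psi_M$ be a $W$-orthonormal basis of $\mathbb G_K$. By (A·1), $\sum_s|\psi_s(t)|^2\leqslant CM$. Let $U_i$ have entries $X_i^{\mathrm T}(t_{ij})\psi_s(t_{ij})$, and set

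$$G=\sum_iw_iU_i^{\mathrm T}U_i,\qquad z_i=w_iU_i^{\mathrm T}\varepsilon_i,\qquad z=\sum_iz_i.$$

By Lemma A1(c) and (A·2), there is a nonrandom $v$ with $\beta-v\in\mathbb G_K$ and $\|v\|_\infty^2\leqslant CR$. Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product for which $\mathrm{ASE}(K)=\|\hat\beta_K-\beta\|_n^2$. Let $y$ and $\hat y$ have entries $\langle v,\psi_s\rangle_W$ and $\langle v,\psi_s\rangle_n$, and let $Z=\sum_{i,j}w_i\varepsilon_{ij}X_i^{\mathrm T}(t_{ij})v(t_{ij})$. Then $D(K)=\|v\|_W^2-|y|^2$. With RSS denoting the weighted residual sum of squares, the normal equations give

$$\begin{aligned}\mathrm{ASE}&=z^{\mathrm T}G^{-1}z+\|v\|_n^2-\hat y^{\mathrm T}G^{-1}\hat y,\\\mathrm{RSS}-\sum_{i,j}w_i\varepsilon_{ij}^2&=2Z+\|v\|_n^2-(z+\hat y)^{\mathrm T}G^{-1}(z+\hat y).\end{aligned}\tag{A·6}$$

Suppose that independent nonnegative definite $M\times M$ matrices have norms at most $A$, and that their expectations sum to $I$. Then their sum differs from $I$ by more than $s\in(0,1)$ with probability at most $2M\exp\{-s^2/(3A)\}$ (Tropp, 2012, Theorem 1.1). Here $A=C\delta^2$, so $\|G-I\|\prec\delta$. Rosenthal's inequality (Hall & Heyde, 1980, Ch. 2), applied across subjects, gives

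$$|\hat y-y|\prec\delta R^{1/2},\qquad\|v\|_n^2-\|v\|_W^2\prec n^{-1/2}R,\qquad|Z|+|z^{\mathrm T}y|\prec(R/n)^{1/2}.$$

Next,

$$\sum_iE|z_i|^2=\frac{\sigma^2M}{\nu}+\sum_iw_i^2n_i(n_i-1)\,E\sum_s\langle\Sigma^{-1}X\eta,\psi_s\rangle_W^2=\frac{\sigma^2M}{\nu}+O(n^{-1}),$$

by Bessel's inequality. In every moment norm, $|z_i|$ is $O(M^{1/2}/n)$. By Rosenthal's inequality, the inner product of a nonrandom unit vector with $\sum_{i'<i}z_{i'}$ is $O(n^{-1/2})$ in every moment norm. Conditioning on $z_i$ shows that the martingale differences $z_i^{\mathrm T}\sum_{i'<i}z_{i'}$ are $O(M^{1/2}n^{-3/2})$ in the same sense. Burkholder's inequality, applied to these and to the centred $|z_i|^2$, yields

$$|z|^2-\sigma^2M/\nu\prec M^{1/2}/n,\qquad\sum_i|z_i|^2-\sigma^2M/\nu\prec M^{1/2}/n.$$

Since $M^{1/2}/n\leqslant C(R/n)^{1/2}\leqslant C\kappa^{-1/2}R$, the two lines of (A·6) equal $D(K)+\sigma^2M/\nu$ and $D(K)-\sigma^2M/\nu$, with errors $\prec(\delta+\kappa^{-1/2})R$.

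Let $\hat\varepsilon_i$ be the residual vector of subject $i$. Its deleted residual vector is $(I-F_i)^{-1}\hat\varepsilon_i$, where $F_i=w_iU_iG^{-1}U_i^{\mathrm T}$. When $\|G-I\|\leqslant\frac12$, the matrix $F_i$ is nonnegative definite with norm at most $C\delta^2$. With $\hat z_i=w_iU_i^{\mathrm T}\hat\varepsilon_i$, it follows that

$$\mathrm{CV}-\mathrm{RSS}=2\{1+O(\delta^2)\}\sum_i\hat z_i^{\mathrm T}G^{-1}\hat z_i.$$

As $\sum_i|\hat z_i-z_i|^2\leqslant C\delta^2\mathrm{ASE}$, the right-hand side is $2\sigma^2M/\nu$, with an error $\prec(\delta+\kappa^{-1/2})R$. □

**Lemma A4.** *The function $L$ has a minimum $L^*>0$, and $\kappa^{2r}\min_KR(K)\to L^*$. Call a pattern optimal if it attains $L^*$. If no sequence or subsequence with $K(n)\in\mathcal E_n\subset\mathcal K$ has an optimal pattern, then*

$$\liminf_{n\to\infty}\kappa^{2r}\min_{K\in\mathcal E_n}R(K)>L^*.$$

*Proof.* We first show that every pattern is realised along the full sequence of sample sizes. Since $\Lambda$ is finitely generated, some integer vector $K^\circ$ satisfies $m^{\mathrm T}K^\circ=h(m)$ for all $m\in\Lambda$. The orthogonal complement $V$ of $\Lambda$ contains $x$ and is spanned by integer vectors. If a nonzero multiple of an integer vector belongs to $\Lambda$, so does the vector itself. Hence no integer vector outside $\Lambda$ is orthogonal to $V$, and there is a $y\in V$ with $m^{\mathrm T}y\neq0$ for all $m\notin\Lambda$. Adding $K^\circ$ to an integer point of $V$ nearest to $\kappa x+\kappa^{1/2}y$ gives the required sequence.

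By (A·2), a bound on $\kappa^{2r}R(K)$ confines $K/\kappa$ to a compact subset of $(0,\infty)^{k+1}$. By Lemma A2, any finite lower limit of $\kappa^{2r}\min_{\mathcal E_n}R$ therefore equals $L(\mathcal P)$, where $\mathcal P$ is the pattern of a subsequence of minimisers. On the other hand, the first paragraph gives $\limsup\kappa^{2r}\min_KR(K)\leqslant L(\mathcal P')$ for every pattern $\mathcal P'$. Taking $\mathcal E_n=\mathcal K$ proves the first assertion, and a general $\mathcal E_n$ gives the second. □

Parts (a) and (b) of the theorem follow from Lemmas A2–A4. For (c), note that $c_j\overline{\phi(j)}=0$ for every integer $j$. When all the $x_l$ are equal, the terms of (3·2) with $p\geqslant1$ therefore vanish. For $p=0$ and $\ell=(l,l')$, we must have $j_1=-j_0$ and $m=j_0(1_l-1_{l'})$. For $j_0\neq0$, this vector is in $\Lambda$ exactly when $K_l-K_{l'}$ is eventually constant. Summing over $j_0$ and using $W=S(I-T)S$ gives (3·3). □

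*Proof of Theorem* 2. Put $\epsilon=1-\rho$. Since $\beta_0+\beta_1=0$,

$$\|\beta-g\|_W^2=\epsilon(\|\beta_0-g_0\|^2+\|\beta_1-g_1\|^2)+\rho\|g_0+g_1\|^2.\tag{A·7}$$

Dropping the last term gives

$$L(\mathcal P)\geqslant\sum_{l=0}^1\{\epsilon\Gamma(0)x_l^{-2r}+\sigma^2x_l\}.$$

The right-hand side is uniquely minimised at $x_0=x_1=x^*=\{2r\epsilon\Gamma(0)/\sigma^2\}^{1/(2r+1)}$. When $x_0=x_1$, formula (3·3) gives $H=2\epsilon\Gamma(0)x_0^{-2r}$ if $K_0=K_1$ eventually, and $H=2\Gamma(0)x_0^{-2r}$ for every other pattern. So the only optimal pattern has $K_0=K_1$ and $x_0=x^*$. Lemmas A3 and A4 give (a), and also show that $K_{\mathrm{cv}}/\kappa\to(x^*,x^*)^{\mathrm T}$ in probability.

At the optimum, the squared bias is $1/(2r)$ times the variance term. An extra knot multiplies the limit of the former by $1/\epsilon$ and leaves that of the latter unchanged. This holds for every nonrandom sequence with $K_0=K_1\sim x^*\kappa$, and hence in probability for $K_{\mathrm{cv}}$. Lemma A3 now gives (b).

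For (c) we may assume that $\rho\geqslant\frac12$, since otherwise the claim follows from the efficiency of $K_{\mathrm{cv}}$. Let $J=\max(K_0,K_1)$ and $q=J/\gcd(K_0,K_1)$. We show that, with $c$ depending only on $r$,

$$D(K)\geqslant cJ^{-2r}\min(\epsilon^{1/2},q\epsilon).\tag{A·8}$$

By symmetry take $J=K_1$, and let $g$ minimise (A·7). For $0<i<J$, let $\Delta_i$ be the jump of $g_1^{(r-1)}$ at $i/J$, and let $\delta_i$ be the distance from $iK_0/J$ to the nearest integer. In the variable $s=Jt-i$, the interval $|s|<\frac12$ contains at most one knot of $g_0$. Its position $y$, if it exists, satisfies $|y|\geqslant\delta_i$.

We need two facts about $s_+^{r-1}$ in $L_2[-\frac12,\frac12]$. First, it is at positive distance from the polynomials of degree at most $r$. Secondly, its distance from the span of $(s-y)_+^{r-1}$ and the polynomials of degree less than $r$ is at least $c|y|$. For $|y|\geqslant\frac14$, the second fact follows by restricting to $[-\frac14,\frac14]$, and for $r=1$ by restricting to $[-|y|,|y|]$. For $r\geqslant2$ and $|y|\leqslant\frac14$, consider

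$$1,\ s,\ \ldots,\ s^{r-1},\quad(s-y)_+^{r-1},\quad\{s_+^{r-1}-(s-y)_+^{r-1}\}/y,$$

the last function being read as $(r-1)s_+^{r-2}$ at $y=0$. These functions are linearly independent for each $y$ and depend continuously on $y$ in $L_2$. Their Gram matrix is thus uniformly nonsingular, which proves the fact.

Apply the first fact to $\beta_1-g_1$ and the second to $g_0+g_1$. Summing over the disjoint intervals gives

$$D(K)\geqslant cJ^{1-2r}\sum_i(\epsilon+\delta_i^2)\Delta_i^2.$$

Fix a smooth $\psi$, compactly supported in $(0,1)$, with $\int\psi=1$. Integration by parts gives

$$\Big|1+\sum_i\Delta_i\psi(i/J)\Big|=\Big|\int(\beta_1-g_1)\psi^{(r)}\Big|\leqslant C\|\beta_1-g_1\|.$$

Hence either $\|\beta_1-g_1\|\geqslant c$ or $\sum_i|\Delta_i|\geqslant c$. In the first case $D(K)\geqslant c\epsilon$, which implies (A·8) because $q\leqslant J$. In the second case, note that $iK_0/J$ modulo one takes each value $j/q$ at most $J/q$ times. Therefore

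$$\sum_i(\epsilon+\delta_i^2)^{-1}\leqslant\frac Jq\sum_{j\in\mathbb Z}(\epsilon+j^2/q^2)^{-1}\leqslant J\{(q\epsilon)^{-1}+\pi\epsilon^{-1/2}\},$$

and the Cauchy–Schwarz inequality gives (A·8).

Now evaluate these quantities at $K=\hat K$, and fix $\delta>0$. If $J>\delta\kappa$, then $q\geqslant\epsilon^{-1/2}$ outside an event of vanishing probability, and so

$$\kappa^{2r}R(\hat K)\geqslant\min_{s>0}(c\epsilon^{1/2}s^{-2r}+\sigma^2s)\geqslant c(\epsilon^{1/2}\sigma^{4r})^{1/(2r+1)}.$$

If $J\leqslant\delta\kappa$, then $\kappa^{2r}R(\hat K)\geqslant c\epsilon\delta^{-2r}$, which is larger still for small $\delta$. Since $L^*$ is $(\epsilon\sigma^{4r})^{1/(2r+1)}$ times a constant depending only on $r$, Lemma A3 gives (c). □

*Proof of Theorem* 3. We need sharper bounds on (3·1). Call a word alternating if its consecutive letters differ, and write $|m|=|m_0|+|m_1|$.

**Lemma A5.** *Let $k=1$, let $\ell=(l_0,\ldots,l_{p+1})$ be alternating, and let $x$ range over a compact rectangle in $(0,\infty)^2$. If $m\neq0$ and $m^{\mathrm T}x=0$, then $|A_\ell(m,x)|\leqslant C^{p+1}|m|^{-2r}$. Moreover $A_\ell(0,\cdot)$ is differentiable, and this function, its gradient and the Lipschitz constant of its gradient are bounded by $C^{p+1}$.*

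*Proof.* Since $\xi_{p+1}=0$, every term of (3·1) satisfies

$$|m|\leqslant\sum_\alpha|j_\alpha|\leqslant C(p+1)\max_{0\leqslant\alpha\leqslant p}|\xi_\alpha|.\tag{A·9}$$

Group the terms by the first index $\alpha^*$ at which the maximum is attained. As $l_{\alpha^*}\neq l_{\alpha^*+1}$, the constraint $\sum j_\alpha1_{l_\alpha}=m$ determines both $j_{\alpha^*}$ and $j_{\alpha^*+1}$ from the other $p$ indices. For $\alpha<\alpha^*$, the number $\xi_\alpha$ involves only $j_0,\ldots,j_\alpha$. For $\alpha>\alpha^*$, it equals $-\sum_{\alpha'>\alpha}j_{\alpha'}x_{l_{\alpha'}}$ and involves only $j_{\alpha+1},\ldots,j_{p+1}$. Summing over the free indices outwards from $\alpha^*$ gives, within each group,

$$\sum\ \prod_{\alpha\neq\alpha^*}(1+|\xi_\alpha|)^{-2r}\leqslant C^p.$$

By (A·9), the remaining factor of (A·5) is at most $\{C(p+1)/|m|\}^{2r}$. Powers of $p+1$ can be absorbed in $C^{p+1}$, so the first claim follows.

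When $m=0$, the index set in (3·1) does not depend on $x$. The first two derivatives of $\phi$ are $O\{(1+|z|)^{-r}\}$. The first two derivatives in $x$ of each argument of $\phi$ are at most $C\sum|j_\alpha|$. By (A·9), the derivatives of a summand up to order two are thus bounded by $(1+|\xi_{\alpha^*}|)^2$ times (A·5), with a larger $C$. Since $2-2r\leqslant0$, the same grouping bounds every finite partial sum, and its first two derivatives, by $C^{p+1}$. The partial sums converge pointwise, and the Arzelà–Ascoli theorem completes the proof. □

Take $S_{ll}=W_{ll}^{1/2}$. Then $T$ has zero diagonal and $\tau\leqslant C\rho$. Only the two alternating words of each length contribute to (3·2), and $\|\omega_\ell\|_\infty\leqslant(C\rho)^{p+1}$. Constants below do not depend on $\rho$ or on $\lambda\in\mathcal I$.

Write $x=s(1-\theta,\theta)^{\mathrm T}$. Since $H$ is homogeneous of degree $-2r$ in $x$, minimising $L$ over $s$ leaves an increasing function of the value of $H$ at $s=1$. We therefore set $s=1$ and minimise $H$.

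There are two kinds of pattern. For each $\theta$ there is a free pattern, with $\Lambda=\{0\}$, whose value we denote by $\bar H(\theta)$. For $\theta=a/q$ in lowest terms and each integer $h$, there is also the pattern given by $(q-a)K_1-aK_0=h$. Its group $\Lambda$ is generated by $(-a,q-a)^{\mathrm T}$, and we denote its value by $H(a/q,h)$.

For small $\rho$, Lemma A2 gives $\frac12H_0\leqslant H\leqslant\frac32H_0$. Here

$$H_0=V_0(1-\theta)^{-2r}+\lambda^2V_1\theta^{-2r},$$

with $V_0,V_1>0$ independent of $\rho$ and $\lambda$. Hence there is a compact interval $\Theta\subset(0,1)$ whose interior contains the minimiser $\theta_0(\lambda)$ of $H_0$ and the value of $\theta$ in every optimal pattern.

The term $p=0$ contributes nothing to $\bar H$, because $c_0=0$. By Lemma A5, the function $\bar H-H_0$ on $\Theta\times\mathcal I$, its gradient and the Lipschitz constant of its gradient are all $O(\rho^2)$. On this set $\partial_\theta^2H_0$ and $-\partial_\lambda\partial_\theta H_0$ are bounded away from zero and infinity. For small $\rho$, the difference quotients of $\partial_\theta\bar H$ therefore lie in $[c,C]$ with respect to $\theta$, and in $[-C,-c]$ with respect to $\lambda$. It follows that $\bar H$ has a unique minimiser $\theta_\rho(\lambda)=\theta_0(\lambda)+O(\rho^2)$ on $\Theta$. This minimiser is increasing and uniformly bi-Lipschitz in $\lambda$, and

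$$c(\theta-\theta_\rho)^2\leqslant\bar H(\theta)-\bar H(\theta_\rho)\leqslant C(\theta-\theta_\rho)^2\qquad(\theta\in\Theta).$$

Now let $\theta=a/q\in\Theta$. For $m=j(-a,q-a)^{\mathrm T}$ with $j\neq0$, we have $|m|=|j|q$ and $h(m)=jh$. For $p=0$,

$$A_\ell(m,x)=c_{-ja}c_{j(q-a)}=(2\pi j)^{-2r}\{a(q-a)\}^{-r}.$$

By Lemma A5, the terms with $p\geqslant1$ and $m\neq0$ total at most $\sum_{p\geqslant1}(C\rho)^{p+1}\sum_{j\neq0}|jq|^{-2r}$. Consequently

$$H(a/q,h)-\bar H(a/q)=q^{-2r}\Big[\frac{2\rho\lambda\chi(h)}{\{\theta(1-\theta)\}^{2r}}+O(\rho^2)\Big],\tag{A·10}$$

uniformly in $a$, $q$ and $h$. For fixed $a/q$, the left-hand side tends to zero as $|h|\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence.

The function $\chi$ is bounded, and by (4·3) there is an integer $h_0$ with $\chi(h_0)<0$. For small $\rho$ we conclude that

$$H(a/q,h_0)-\bar H(\theta_\rho)\leqslant C(a/q-\theta_\rho)^2-c\rho q^{-2r},\tag{A·11}$$

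$$H(a/q,h)-\bar H(\theta_\rho)\geqslant c(a/q-\theta_\rho)^2-C\rho q^{-2r}\qquad(h\in\mathbb Z).\tag{A·12}$$

Under the hypothesis of (a), we may take $a/q$ in lowest terms, and $a/q\in\Theta$ for small $\rho$. If $C_1$ is small, the right-hand side of (A·11) is negative. The minimum of $H$ is then below $\bar H(\theta_\rho)$ by some $\Delta>0$. No free pattern is optimal, and every optimal pattern satisfies $\bar H(a'/q')-H(a'/q',h)\geqslant\Delta$. By (A·10), this allows only finitely many fractions $a'/q'$, and for each of them only finitely many $h$. Let $\mathcal L$ be the union of the corresponding lines. Lemma A4 with $\mathcal E_n=\mathcal K\setminus\mathcal L$, together with Lemma A3, gives (4·1).

Under the hypothesis of (b), with $C_2$ large, the right-hand side of (A·12) is positive for every fraction. The only optimal pattern is then the free one at $\theta_\rho$, which is irrational by hypothesis. Apply Lemmas A3 and A4 to the sets on which $|K_1/(K_0+K_1)-\theta_\rho|>\delta$, for each $\delta>0$. This gives the stated convergence. Along each line in (4·1), the ratio $K_1/(K_0+K_1)$ tends to a rational number as $K$ grows. Since $K_{\mathrm{cv}}$ is efficient and its components tend to infinity in probability, the model is not locked. □

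*Proof of Theorem* 4. We use three classical facts about $d(q\theta)$, the distance from $q\theta$ to the nearest integer (Khinchin, 1964). For every $\theta$, $\inf_{q\geqslant1}d(q\theta)=0$. For almost every $\theta$, $\inf_{q\geqslant1}q\,d(q\theta)=0$. If $\theta$ is irrational with partial quotients at most $M$, then $\inf_{q\geqslant1}q\,d(q\theta)\geqslant1/(M+2)$.

The first fact and Theorem 3(a) prove (a). The second fact gives the almost-everywhere statement in (b), since $\theta_\rho$ is bi-Lipschitz.

Because $\theta_\rho\to\theta_0$ uniformly, the ranges $\theta_\rho(\mathcal I)$ contain a fixed open interval for all small $\rho$. This interval contains all numbers whose continued fractions begin with a suitable fixed block and continue with any infinite sequence of ones and twos. There are uncountably many such numbers, with a common bound $M$ on their partial quotients. For $r=2$ they satisfy the hypothesis of Theorem 3(b) once $C_2\rho^{1/2}\leqslant1/(M+2)$. This completes (b).

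The amplitudes satisfying the hypothesis of Theorem 3(a) form an open dense subset of $\mathcal I$. One fixed fraction in the interval above contributes measure at least $c\rho^{1/2}$. By Theorem 3(b), the locked amplitudes lie in a set of measure at most $C\rho^{1/2}\sum_{q\geqslant1}q^{1-r}$, and this series converges for $r\geqslant3$. □

## References

Agarwal, G. G. & Studden, W. J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. *Ann. Statist.* **8**, 1307–25.

Allaire, G. (1992). Homogenization and two-scale convergence. *SIAM J. Math. Anal.* **23**, 1482–518.

Bak, P. (1982). Commensurate phases, incommensurate phases and the devil's staircase. *Rep. Prog. Phys.* **45**, 587–629.

Barrow, D. L. & Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* **36**, 293–304.

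Bertoluzza, S. (1999). The discrete commutator property of approximation spaces. *C. R. Acad. Sci. Paris* I **329**, 1097–102.

Hall, P. & Heyde, C. C. (1980). *Martingale Limit Theory and its Application*. New York: Academic Press.

Huang, J. Z., Wu, C. O. & Zhou, L. (2002). Varying-coefficient models and basis function approximations for the analysis of repeated measurements. *Biometrika* **89**, 111–28.

Huang, J. Z., Wu, C. O. & Zhou, L. (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. *Statist. Sinica* **14**, 763–88.

Khinchin, A. Ya. (1964). *Continued Fractions*. Chicago: University of Chicago Press.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958–75.

Rice, J. A. & Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. *J. R. Statist. Soc.* B **53**, 233–43.

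Schoenberg, I. J. (1973). *Cardinal Spline Interpolation*. Philadelphia: SIAM.

Schwarz, K. & Krivobokova, T. (2016). A unified framework for spline estimators. *Biometrika* **103**, 121–31.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

Xu, G. & Huang, J. Z. (2012). Asymptotic optimality and efficient computation of the leave-subject-out cross-validation. *Ann. Statist.* **40**, 3003–30.

Zhou, S., Shen, X. & Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* **26**, 1760–82.
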